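# Why Does a Good Generator Ruin GAN-based Semi-supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised learning with generative adversarial networks (GAN-SSL), better generators tend to give worse classifiers. Existing theory shows only that a perfect generator need not help. We prove that it does harm, and that the cause is the sampling noise of training. We consider a discriminator of infinite capacity on a finite input space, linear in its trained parameters, and assume that an optimal discriminator exists. We first show that stochastic gradient training reaches the set of optimal discriminators and then drifts along it. The drift makes the classifier less confident on unlabeled data, at a speed set by the overlap of the real and generated distributions. We then determine where training ends. With a small step size $\eta$, after slightly more than $\eta^{-2}\log(1/\eta)$ steps, the comparison of any two class logits at an unlabeled input is a fair coin flip. This holds for a frozen generator and for a simultaneously trained one whose full-batch training converges. It holds even if training starts from a perfect classifier, and even if supervised learning with the same features makes no error. A bad generator protects the classifier by delaying the drift.

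## 1 Introduction

Labels are expensive and unlabeled inputs are plentiful. Semi-supervised learning tries to turn the latter into a better classifier. Salimans et al. [19] did this with a generative adversarial network [7] whose discriminator has $K+1$ outputs, one for each true class and one for generated samples.

They also reported a puzzle. The training method that produced the best images failed at classification, while feature matching, which produced poorer images, classified well. Kumar et al. [12] measured a related effect. With realistic generated samples, the entropy of the classifier was seven to ten times higher than with feature matching, and the test error more than doubled.

Dai et al. [4] argued that good semi-supervised learning needs a bad generator. They proved that, when the generator is perfect, every optimal supervised classifier extends to an optimal discriminator. Liu and Xiang [15] showed that the same holds for imperfect generators. They pointed out that such a statement cannot establish any loss of accuracy, and argued that a merely imperfect generator suffices for perfect classification.

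Their lemma implies that, with infinite capacity, the objective does not determine the predictions on unlabeled inputs. The training algorithm determines them. The question left between the two papers is therefore: **does a good generator make the trained classifier worse, and if so, why?** We answer it for plain stochastic gradient training.

First, we study training near the optimal discriminators. An input that both distributions can produce is presented sometimes as real and sometimes as fake. This noise never dies out, and it moves the parameters slowly among the optima. **The objective and the predictions on labeled data give no sign of this movement.**

Second, we compute the movement. It is gradient descent on the confidence of the classifier at unlabeled inputs, weighted by $pq/(p+q)$, where $p$ is the real and $q$ the generated distribution. **Overlap between generator and data reverses entropy minimization**, the classical way of using unlabeled data [8]. The total weight is largest exactly when the generator is perfect.

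Furthermore, we follow training until the class logits are as small as their own fluctuations, and prove a central limit theorem for them. **On unlabeled data the probability of a correct prediction falls to at most one half**, which for two classes is exactly chance.

Overall, in this model the success of GAN-SSL is transient. We show that a bad generator can let labels spread correctly early in training, and that the lifetime of a classifier grows at least inversely with the overlap. We also give a change to the update rule that cancels the drift.

## 2 Related Work

The closest analyses are [4] and [15]. Both concern optimal solutions, and both obtain correct classification from assumed properties of the learned features. Kumar et al. [12] suggested that strong generated samples can raise the classifier's entropy. Their argument is heuristic and uses the mean gradient of a discriminator with limited capacity. The effect proved here occurs where the mean gradient is zero.

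Our method comes from work on label noise. Blanc et al. [1] and Damian et al. [5] showed that label noise makes SGD reduce the trace of the Hessian. Li, Wang and Arora [13] derived the limiting flow for $O(\eta^{-2})$ steps from Katzenberger's theory [11]; see also [20]. H. Liu et al. [14] observed that ordinary sampling noise under cross-entropy has the same effect. We borrow this observation, and the idea from [11, 13] of tracking a quantity conserved by the mean dynamics. Chen et al. [3] study a related attraction of SGD to symmetric subnetworks.

Our problem needs three further steps. A trained generator makes the mean dynamics a game rather than a gradient flow. The implicit regularizer is bounded and nonconvex, so escape to infinity must be excluded. Finally, accuracy depends on the signs of logits of order $\sqrt\eta$, which the limiting flow does not see. The central limit theorems of [6] concern averaged iterates and do not describe these fluctuations.

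For GANs, local stability of equilibria is studied in [16, 18], and our stability argument is of the same kind. Stochastic approximations of GAN training appear in [2, 22]. These works do not treat the $(K+1)$-class classifier.

## 3 Theoretical Analysis

The input space $\mathcal X$ is finite and is split into nonempty sets $\mathcal L$ and $\mathcal U$ of labeled and unlabeled inputs. Real inputs have law $p$ and generated inputs have law $q$. A labeled example consists of $x\sim p_L$, where $p_L$ has support $\mathcal L$, and a label $y\sim\pi(\cdot|x)$ among $K\ge2$ classes.

As in [4, 15], the class logits are $h_k(x)=\omega_k^Tf(x)$ and the logit of the fake class is zero. The features $f$ are fixed and $\theta=(\omega_1,\dots,\omega_K)$ is trained. Put $\kappa(x,x')=f(x)^Tf(x')$ and
$$\rho(x)=\log\sum_{k=1}^Ke^{h_k(x)},\qquad s_k(x)=e^{h_k(x)-\rho(x)},\qquad r(x)=\frac{e^{\rho(x)}}{1+e^{\rho(x)}}.$$
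Thus $s(x)$ is the vector of class probabilities and $r(x)$ is the probability of being real. The discriminator maximizes, and the generator minimizes,
$$J=\mathbb E_{x\sim p_L,\,y\sim\pi(\cdot|x)}\log s_y(x)+\mathbb E_{x\sim p}\log r(x)+\mathbb E_{x\sim q}\log(1-r(x)).\tag{1}$$

Each training step draws a fresh example $\xi_t$ with input $x_t$. It is labeled, real or generated, each with probability $1/3$. Its loss $\ell_\xi$ is $-\log s_y(x)$, $-\log r(x)$ or $-\log(1-r(x))$, respectively. The update is
$$\begin{aligned}\theta_{t+1}&=\theta_t-\eta\nabla\ell_{\xi_t}(\theta_t),\\ \varphi_{t+1}&=\varphi_t+\eta\,\mathbf 1\{\xi_t\text{ generated}\}\,\big(\ell_{\xi_t}(\theta_t)-\log2\big)\,\nabla_\varphi\log q_{\varphi_t}(x_t).\end{aligned}\tag{2}$$
The second line is present only when the generator $q=q_\varphi$ is trained. It is the score-function gradient with baseline $\log 2$. A fixed ratio of step sizes can be absorbed by rescaling $\varphi$.

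Write $\zeta=(\theta,\varphi)$ and abbreviate (2) as $\zeta_{t+1}=\zeta_t+\eta X(\zeta_t,\xi_t)$. With $F=-J/3$, the mean update is
$$V=\mathbb EX=(-\nabla_\theta F,\ \nabla_\varphi F).$$
We call $\dot\zeta=V(\zeta)$ the *full-batch flow*.

**Assumption 1.**

(1) The vectors $f(x)$, $x\in\mathcal X$, are linearly independent.

(2) All probabilities $p(x)$, $q(x)$ and $\pi(y|x)$ are positive.

(3) The generator is either frozen, or a smooth positive family $q_\varphi$ with $q_{\varphi^*}=p$ and with injective derivative at $\varphi^*$.

**The Reasonableness of Assumption 1 (1).** This is infinite capacity: every table of logits can be represented. The model also describes infinitely wide deep networks, with $\kappa$ the neural tangent kernel [10]. Updates stay in the span of the features, so we take them to be a basis.

**The Reasonableness of Assumption 1 (2).** Discard the inputs that never occur. Given infinite capacity, this condition then says exactly that (1) has a maximizer, which the analyses in [4, 15] presuppose. The label noise may be arbitrarily small, and $q$ may be arbitrarily far from $p$.

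**The Reasonableness of Assumption 1 (3).** A frozen generator may come from any training method. A trained generator must be able to represent the data without locally redundant parameters.

Lemma 1 contains the mechanism, so we prove it here. The other proofs are in the Appendix.

### 3.1 Optimal discriminators and labeled data

Maximizing (1) input by input, as in [15], shows that the optimal discriminators form the set
$$M=\{\rho=\log(p/q)\text{ on }\mathcal X,\quad s(x)=\pi(\cdot|x)\text{ on }\mathcal L\}.$$
For a trained generator we add the condition $\varphi=\varphi^*$, so that $q=p$. Every point of $M$ is then a saddle point of (1).

Let $u(x)$ be the vector $h(x)$ with its mean subtracted, and let $u^*(x)$ be its value on $M$ for $x\in\mathcal L$. Let $\rho^*$ be the value of $\rho$ on $M$. We use the coordinates
$$z=(u(x))_{x\in\mathcal U},\qquad v=\big(\rho-\rho^*,\ (u(x)-u^*(x))_{x\in\mathcal L},\ \varphi-\varphi^*\big).$$
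Since $h_k=u_k+\rho-\log\sum_je^{u_j}$, these are global smooth coordinates, and $(z,v)\mapsto\zeta$ has bounded derivative. We have $M=\{v=0\}$. The objective depends only on $v$, and the classifier on unlabeled inputs depends only on $z$.

Define the overlap and the weighted confidence by
$$w(x)=\frac{p(x)q(x)}{p(x)+q(x)},\qquad R=\sum_{x\in\mathcal U}w(x)\,\kappa(x,x)\,|s(x)|^2.\tag{3}$$
Here $1-|s|^2$ is the Gini entropy of $s$. Let $\mathcal T$ and $\mathcal N$ be the tangent and normal spaces of $M$, and let $\operatorname{grad}$ be the gradient along $M$, all in the Euclidean metric of $\zeta$. A matrix is *stable* if its eigenvalues have negative real parts.

**Lemma 1.** *Under Assumption 1, the following hold at every point of $M$.*

*(1) We have $V=0$, and $X\in\mathcal N$ for every $\xi$. The Jacobian $\partial V$ vanishes on $\mathcal T$, preserves $\mathcal N$ and is stable on $\mathcal N$.*

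*(2) $\mathbb EXX^T=-\frac12(\partial V+\partial V^T)$.*

*(3) Let $\Psi$ be a smooth map with $\Psi=z$ on $M$ and $\partial\Psi\,V=O(|v|^4)$. Then $\partial\Psi$ vanishes on $\mathcal N$, and*
$$\tfrac12\mathbb E\,\partial^2\Psi[X,X]=-\tfrac1{12}\,\partial z\,(\operatorname{grad}R).$$

*Proof.* The space $\mathcal N$ is spanned by the $\varphi$-directions, the vectors $\nabla\rho(x)$ for $x\in\mathcal X$, and the vectors $\nabla h_k(x)$ for $x\in\mathcal L$. The gradient of a real example is $-(1-r)\nabla\rho$ and that of a generated example is $r\nabla\rho$. The gradient of a labeled example is a combination of the $\nabla h_k(x)$. The update of a trained generator vanishes on $M$, since there $r=1/2$. Hence $X\in\mathcal N$, and $V=0$ by optimality.

On $M$ we have $p(1-r)^2+qr^2=(p+q)r(1-r)=w$. So the second moment of the discriminator's update and the Hessian $\nabla^2_\theta F$ both equal
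$$H=\frac13\sum_{x\in\mathcal X}w\,\nabla\rho\,\nabla\rho^T+\frac13\sum_{x\in\mathcal L}p_L\,\partial h^T(\operatorname{diag}s-ss^T)\,\partial h.$$
The kernel of $H$ is $\mathcal T$. This proves (1) and (2) for a frozen generator.

For a trained generator, $F$ is constant in $\varphi$ when $r\equiv1/2$. Therefore
$$\partial V=\begin{pmatrix}-H&-B\\B^T&0\end{pmatrix},\qquad B=\frac16\sum_x\nabla\rho(x)\,\nabla_\varphi q(x)^T,$$
which gives (2). The matrix $B$ is injective and its range is normal to $M$. If $(e,e')$ is a complex eigenvector in $\mathcal N$ with eigenvalue $\lambda$, then
$$\operatorname{Re}\lambda\,(|e|^2+|e'|^2)=-\bar e^THe\le0.$$
Equality would force $e=0$, then $Be'=0$, and so $e'=0$. This proves (1).

For (3), differentiate $\partial\Psi\,V$ once on $M$. This gives $\partial\Psi\,\partial V=0$, so $\partial\Psi$ vanishes on $\mathcal N$. It agrees with $\partial z$ on $\mathcal T$. The Laplacian of $\partial\Psi\,V$ also vanishes on $M$, so for an orthonormal basis $(e_i)$,
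$$2\sum_i\partial^2\Psi[e_i,\partial Ve_i]+\partial\Psi\,\Delta V=0.$$
By (2), this says $\frac12\mathbb E\,\partial^2\Psi[X,X]=\frac14\partial\Psi\,\Delta V$.

The $\varphi$-component of $\Delta V$ is normal. So is $\Delta_\varphi\nabla_\theta F$, which is a combination of the $\nabla\rho(x)$. The tangential part of $\Delta V$ is therefore $-\operatorname{grad}\operatorname{tr}H$. Finally,
$$|\nabla\rho(x)|^2=\kappa(x,x)\,|s(x)|^2,\tag{4}$$
and $s$ is fixed on $\mathcal L$. Hence $\operatorname{tr}H=R/3+\text{const}$ on $M$. ∎

Identity (4) is what couples the two tasks. A gradient step moves the real/fake logit up to $K$ times more where the classifier is confident than where it is undecided. The noise drives the parameters toward the place where it has the least effect.

**Proposition 1.** *Under Assumption 1, the full-batch flow converges to a point of $M$:*

*(1) from every initial point, if the generator is frozen;*

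*(2) from every initial point in a neighborhood of $M$, if the generator is trained.*

Training thus fits the labeled data optimally, as [15] expects. Without noise it would then stop.

### 3.2 The role of the generator

Lemma 1 (3) suggests that in the slow time $\tau=\eta^2t$ the iterates follow
$$\frac{d\bar\zeta}{d\tau}=-\frac1{12}\operatorname{grad}R(\bar\zeta),\qquad\bar\zeta\in M.\tag{5}$$
Theorem 1 will justify this. We first describe the flow. Let $\zeta^\circ$ be the point $z=0$, $v=0$. It is the optimal discriminator that gives probability $1/K$ to every class at every unlabeled input. Put $W=\sum_xw(x)$ and $\kappa_{\max}=\max_x\kappa(x,x)$.

**Proposition 2.** *Under Assumption 1, every solution of (5) has the following properties.*

*(1) At all times and for all $x$, $\ |dh(x)/d\tau|\le\kappa_{\max}^2W/12$.*

*(2) It converges to $\zeta^\circ$. The linearization of (5) at $\zeta^\circ$ has real eigenvalues, all at most*
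$$-\frac{\lambda_{\min}(\kappa)}{6K^2}\,\min_{x\in\mathcal U}w(x)\kappa(x,x).$$

The generator sets the speed of the drift but not the classifier at its end. We have $W\le1/2$, with equality only for $q=p$, and also $W\le1-\mathrm{TV}(p,q)$. By part (1), a logit margin $\gamma$ survives along (5) for a slow time corresponding to at least
$$\frac{8\gamma}{\eta^2\kappa_{\max}^2\,(1-\mathrm{TV}(p,q))}$$
steps. This bound does not depend on the number of inputs. It makes precise how a bad generator protects a classifier.

**Case Study on Synthetic Data.** Let $K=2$ and freeze the generator. Take an unlabeled input whose feature vector has unit length and is orthogonal to all others. Write $\mu=h_1-h_2$ for its margin.

In the full-batch flow $\dot h$ is a multiple of $s$, so $e^{-h_2}-e^{-h_1}=2e^{-\rho}\sinh\mu$ is conserved. Starting from $\rho=0$, this flow and then (5) give
$$\sinh\mu_\infty=\frac pq\,\sinh\mu_0,\qquad\frac{d}{d\tau}\sinh\mu=-\frac w{12}\tanh\frac\mu2.$$
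A bad generator amplifies the initial margin and erodes it slowly. A perfect generator gives no amplification and erodes the margin faster.

### 3.3 The trained discriminator on unlabeled data

A classifier with very small margins can still be right everywhere, so Proposition 2 alone does not show a loss of accuracy. Part (3) of our main result does.

**Theorem 1.** *Let Assumption 1 hold. Suppose that the full-batch flow from $\zeta_0$ converges to $\zeta_\infty\in M$, which is automatic for a frozen generator. Run (2) from $\zeta_0$, let $\bar\zeta$ solve (5) from $\zeta_\infty$, and fix any $\nu>2$. As $\eta\to0$, the following hold.*

*(1) With probability tending to one, $|v_t|\le\eta^{0.45}$ for all $\eta^{-3/2}\le t\le\eta^{-\nu}$. In particular, $J$ stays within $O(\eta^{0.9})$ of its value on $M$.*

*(2) Over the same range of $t$, $\ \sup_t|\zeta_t-\bar\zeta(\eta^2t)|\to0$ in probability.*

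*(3) Let $T=T(\eta)\le\eta^{-\nu}$ satisfy $\eta^2T/\log(1/\eta)\to\infty$. Let $x\in\mathcal U$ have $\kappa(x,x')\ne0$ for some $x'\in\mathcal L$. For any classes $j\ne k$, at step $T$,*
$$\frac{h_j(x)-h_k(x)}{\sqrt\eta}$$
*converges in distribution to a centered Gaussian with positive variance. Hence*
$$\mathbb P\big(h_j(x)>h_k(x)\big)\to\tfrac12.$$
*Whatever the true class of $x$, the probability of predicting it is at most $1/2+o(1)$.*

Probabilities refer to the examples drawn during training. The condition on $x$ excludes only inputs whose features are orthogonal to those of all labeled inputs. We compare the theorem with earlier conclusions.

1. Dai et al. [4] show that with a perfect generator *some* optimal discriminator is no better than supervised learning. Theorem 1 identifies the discriminator that training finds. It can be much worse, as the case study below shows.
2. Liu and Xiang [15] conclude that an imperfect generator yields perfect classification. Their Proposition 3 is conditional on generated points outside the data support, and we do not contradict it. Imperfection alone is not sufficient, however: the theorem covers every frozen $q\ne p$ with the same support as $p$.
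3. A good initialization does not help. We may take $\zeta_0\in M$ to classify every unlabeled input correctly, with arbitrarily large margins. Labeling more inputs does not help the remaining ones either.

**Case Study on Synthetic Data.** Let $f(x)=e_{c(x)}+e'_x$, where $c(x)$ is the class of $x$ and all vectors $e_k,e'_x$ are orthonormal. Label one input $x_k$ of each class, with $k$ its most likely label, and start from $\theta=0$.

Supervised SGD moves the weights only in the span of the $f(x_k)$. So $h(x)=\frac12h(x_{c(x)})$ at all times, and every input is classified correctly whenever the $K$ labeled inputs are. Now add the unlabeled data and a perfect generator. By Theorem 1, the labeled inputs remain correct and the expected error on $\mathcal U$ rises to at least $1/2-o(1)$.

The classifier that is lost can also be one that GAN-SSL itself found. Consider a reference problem with linearly independent features, exact labels, $\theta_0=0$ and a frozen generator, such that:

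- $p$ and $q$ have disjoint supports, and $\kappa$ vanishes between them;
- on real inputs, $\kappa$ is nonnegative and vanishes between different classes;
- every connected component of the graph $\{\kappa>0\}$ on real inputs contains a labeled input.

The last condition is the discrete form of Assumption 1 (3) in [15].

**Proposition 3.** *For every $\gamma>0$ there is $T_0$ with the following property. For all $(f,p,q,\pi)$ close enough to the reference problem, step $\lfloor T_0/\eta\rfloor$ of (2) classifies every real input of the reference problem correctly with margin $\gamma$, with probability tending to one as $\eta\to0$.*

This neighborhood contains problems covered by Theorem 1. On them a single run first spreads the labels through each component, and later forgets them.

Finally, the drift can be controlled. Replace the discriminator's step by a look-ahead step on the same example, as in [17]:
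$$\theta_{t+1}=\theta_t-\eta\nabla\ell_{\xi_t}\big(\theta_t-\lambda\eta\nabla\ell_{\xi_t}(\theta_t)\big).\tag{6}$$

**Proposition 4.** *With (6), parts (1) and (2) of Theorem 1 hold for $\eta^{-3/2}\le t\le\tau\eta^{-2}$, for every fixed $\tau$, with the right side of (5) multiplied by $1-2\lambda$.*

Thus $\lambda=1/2$ cancels the drift, and $\lambda>1/2$ turns it into minimization of the Gini entropy. This agrees with the view of SGD's bias as a discretization effect [21].

## 4 Conclusions

We have shown how a good generator can ruin GAN-SSL. Overlap between real and generated data is label noise for the real/fake task. Because the two tasks share their logits, this noise erodes the classifier (Lemma 1 and Proposition 2) until its decisions on unlabeled data are random (Theorem 1). The objective stays optimal throughout.

The result has limits. It concerns fixed features, a finite input space and the update (2), without momentum or weight decay. How small $\eta$ must be depends on the problem. With exact labels or unequal supports no optimal discriminator exists, and Theorem 1 does not apply. That case, continuous inputs and learned features remain open.

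## Appendix

Positive constants $c,C$ may change from line to line and do not depend on $\eta$. We write $\mathbb E_t$ for expectation given the history up to $\zeta_t$.

### Proof of Proposition 1

(1) As a function of $v$, the loss $F$ is coercive and has a positive definite Hessian. On its initial sublevel set we therefore have $|\nabla_vF|^2\ge c(F-\min F)$. Since $\partial\theta/\partial v$ is bounded, $|\nabla_\theta F|\ge c|\nabla_vF|$. So $F-\min F$ decays exponentially along the flow. By Cauchy–Schwarz,
$$\int_n^{n+1}|\dot\theta|\,dt\le\big(F(\theta(n))-\min F\big)^{1/2}.$$
The path has finite length, and its limit lies in $M$.

(2) In the coordinates $(z,v)$, the field $V$ has components
$$V^z=O(|v|),\qquad V^v=A(z)v+O(|v|^2),$$
locally uniformly in $z$. The matrix $A(z)$ is similar to $\partial V|_{\mathcal N}$, so it is stable. Let $S(z)$ be the smooth positive definite solution of $A^TS+SA=-I$, and put $\Lambda=v^TS(z)v$. For any $c_1$ there is $c_0>0$ such that on $\mathcal K=\{|z|\le c_1,\ |v|\le c_0\}$,
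$$c|v|^2\le\Lambda\le C|v|^2,\qquad\partial\Lambda\,V=-|v|^2+O(|v|^3)\le-c\Lambda.\tag{7}$$
Inside $\mathcal K$, $v$ decays exponentially and $z$ moves a total distance $O(|v(0)|)$. A path with $|z(0)|\le c_1-1$ and small $v(0)$ therefore stays in $\mathcal K$ and converges to a point of $M$. ∎

The construction leading to (7) applies to a frozen generator as well.

### Proof of Proposition 2

(1) We have $\nabla_h|s|^2=2(\operatorname{diag}s-ss^T)s$. The matrix here has norm at most $1/2$, so this gradient has norm at most $1$. Hence $|\operatorname{grad}R|\le\kappa_{\max}^{3/2}W$. Now use $|\dot h(x)|\le\kappa_{\max}^{1/2}|\dot\theta|$. The bounded speed also shows that solutions exist for all time.

(2) The metric of $M$ is uniformly equivalent to the Euclidean metric in $z$. Write $G=\nabla_zR$. Along (5),
$$\dot R\le-c|G|^2,\qquad|\dot z|\le C|G|,\qquad G_{x,k}=2w(x)\kappa(x,x)\,s_k(x)\big(s_k(x)-|s(x)|^2\big).$$
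Thus $\int|G|^2d\tau<\infty$. Since $G$ is Lipschitz in time, $G\to0$.

In the closed simplex, $s_k(s_k-|s|^2)=0$ for all $k$ exactly when $s$ is uniform on its support. There are finitely many such vectors, and the limit set of a continuous path in a compact set is connected. So each $s(x)$, $x\in\mathcal U$, converges to the uniform vector on some set $I$ of classes. Let $R_\infty=\lim R$. It remains to show that $I$ contains every class.

Fix $x$, and put $i=|I|$ and $\beta=\sum_{k\notin I}s_k$. At late times $s_k\ge1/(2K)$ on $I$, so $\big|s_k-|s|^2\big|\le C|G|$ there. A mean minimizes the sum of squared deviations, and therefore
$$|s|^2\le\frac{(1-\beta)^2}{i}+\sum_{k\in I}\big(s_k-|s|^2\big)^2+\beta^2\le\frac1i+C|G|^2.$$
The last step holds once $\beta\le2/(i+1)$. Summing over $x$ gives $0\le R-R_\infty\le C|G|^2$.

Hence $R-R_\infty$ decays exponentially, and $z$ has finite length by the Cauchy–Schwarz argument used for Proposition 1. Its limit is finite, so all limiting class probabilities are positive. They are thus uniform, and $z\to0$.

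Near zero, $|s|^2=1/K+|u|^2/K^2+O(|u|^3)$. At $\zeta^\circ$ the metric of $M$ is given by the submatrix $(\kappa^{-1})_{\mathcal U\mathcal U}$ in each class coordinate. The linearization is therefore
$$-\frac1{6K^2}\,\big[(\kappa^{-1})_{\mathcal U\mathcal U}\big]^{-1}\operatorname{diag}\big(w(x)\kappa(x,x)\big).$$
Both matrix factors are positive definite, and the first is at least $\lambda_{\min}(\kappa)$ times the identity. The eigenvalue bound follows. ∎

### Proof of Theorem 1

Write (5) as $\dot z=b(z)$, with solution $\bar z$. Take $\mathcal K$ as in (7), with $c_1=3+\sup_\tau|\bar z(\tau)|$. All expansions below are uniform on $\mathcal K$.

Call an event *negligible* if its probability is $O(\eta^m)$ for every $m$. We use Azuma's inequality and a union bound in the following form. If martingale differences are bounded by $D$, then outside a negligible event their sum over every window of $n$ steps in $[0,\eta^{-\nu}]$ is $O(D\sqrt n\log(1/\eta))$.

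**Step 1: a slow coordinate.** Start with $\Psi_0=z$. Suppose that $\partial\Psi_{i-1}V=g_i(z,v)+O(|v|^{i+1})$, with $g_i$ a homogeneous polynomial of degree $i$ in $v$. Put
$$\psi_i(z,v)=\int_0^\infty g_i(z,e^{tA(z)}v)\,dt,\qquad\Psi_i=\Psi_{i-1}+\psi_i.$$
By stability $\psi_i$ is smooth, and $\partial_v\psi_i\,A(z)v=-g_i$. Hence $\partial\Psi_iV=O(|v|^{i+1})$, and $\Psi=\Psi_3$ satisfies the hypotheses of Lemma 1 (3). That lemma gives a smooth matrix $b_1$ with
$$\tfrac12\mathbb E\,\partial^2\Psi[X,X]=b(\Psi)+b_1(z)v+O(|v|^2).$$
Define
$$Z=\Psi-\eta\,b_1(z)A(z)^{-1}v=z+O(|v|).$$
The correction has mean increment $-\eta^2b_1v+O(\eta^2|v|^2+\eta^3)$, which cancels the term linear in $v$. Taylor expansion and $2\eta^2|v|^2\le\eta|v|^4+\eta^3$ now give
$$v_{t+1}=v_t+\eta A(z_t)v_t+n_t+O(\eta|v_t|^2+\eta^2),\tag{8}$$
$$Z_{t+1}=Z_t+\eta^2b(Z_t)+m_t+O(\eta|v_t|^4+\eta^3).\tag{9}$$
Here $n_t=\eta\,\partial v\,(X-V)$ and $m_t=Z_{t+1}-\mathbb E_tZ_{t+1}$ are martingale differences. By Lemma 1, $\partial\Psi\,X=0$ on $M$ for every $\xi$. So there is a matrix $\Gamma$, smooth in $z$, with
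$$|n_t|\le C\eta,\qquad m_t=\eta\,\Gamma(z_t,\xi_t)v_t+O(\eta|v_t|^2+\eta^2).\tag{10}$$

**Step 2: the fast coordinate stays small.** By (7), on $\mathcal K$,
$$\mathbb E_t\Lambda_{t+1}\le(1-c\eta)\Lambda_t+C\eta^2,\qquad|\Lambda_{t+1}-\Lambda_t|\le C(\eta\sqrt{\Lambda_t}+\eta^2).$$
Expanding the $m$-th power gives $\mathbb E_t\Lambda_{t+1}^m\le(1-c\eta)\Lambda_t^m+C_m\eta^2(\Lambda_t+\eta)^{m-1}$. By Young's inequality, with a smaller $c$,
$$\mathbb E_t\Lambda_{t+1}^m\le(1-c\eta)\Lambda_t^m+C_m\eta^{m+1}.$$

Fix a small $\varepsilon>0$, and measure distances in the coordinates $(z,v)$. At some finite time $T_\varepsilon$ the full-batch flow is within $\varepsilon/2$ of $\zeta_\infty$. By Azuma's and Gronwall's inequalities, the iterate at $t_1=\lfloor T_\varepsilon/\eta\rfloor$ is within $\varepsilon$ of $\zeta_\infty$ with probability tending to one. Condition on this event, and let $\sigma$ be the first later time with $\zeta_\sigma\notin\mathcal K$. Then
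$$\mathbb E[\Lambda_t^m;\,t\le\sigma]\le C_m\big(\varepsilon^{2m}e^{-c\eta(t-t_1)}+\eta^m\big).\tag{11}$$

Let $t_0=\lceil\eta^{-3/2}\rceil$. We have $\mathbb E\Lambda_{t_0\wedge\sigma}\le C\varepsilon^2+C\eta^2t_0$. Now sum (9) from $t_1$ to $t_0\wedge\sigma$, and use (10) and (11).

- The drift contributes $O(\sqrt\eta)$.
- The martingale has variance $O(\eta)$.
- The remainder has expected size at most $C\varepsilon^4+o(1)$.

So $\zeta_{t_0\wedge\sigma}$ is at expected distance at most $C\varepsilon+o(1)$ from $\zeta_\infty$. With probability at least $1-C\sqrt\varepsilon-o(1)$, it follows that $\sigma>t_0$ and that $\zeta_{t_0}$ is within $\sqrt\varepsilon$ of $\zeta_\infty$.

Next apply Markov's inequality to (11) with large $m$. Outside a negligible event,
$$|v_t|\le\eta^{0.45}\quad\text{for all }t_0\le t\le\sigma\wedge\eta^{-\nu}.\tag{12}$$

**Step 3: the slow coordinate follows (5).** Set $m_t$ to zero when $t\ge\sigma$ or $|v_t|>\eta^{0.45}$. It remains a martingale difference and is $O(\eta^{1.45})$. Outside a negligible event, over every window of at most $\eta^{-2}$ steps in the range (12), equation (9) gives
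$$Z_{t'}-Z_t=\eta^2\sum_{i=t}^{t'-1}b(Z_i)+O(\eta^{0.44}).$$
By Gronwall's inequality, on any slow-time interval of fixed length in this range, $Z$ stays within $O(\eta^{0.44})$ of the solution of $\dot z=b(z)$ with the same starting point.

By Proposition 2, solutions starting near zero satisfy $|z(\tau)|\le Ce^{-c\tau}|z(0)|$. Given a small $\varepsilon'$, choose $\tau_1>0$ such that $|\bar z(\tau)|\le\varepsilon'/2$ for $\tau\ge\tau_1$. For small $\varepsilon$ and $\eta$, $Z_t$ stays within $\varepsilon'/2$ of $\bar z(\eta^2t)$ until $t=\lceil\tau_1\eta^{-2}\rceil$. From then on, apply the comparison on consecutive intervals of a fixed slow length, long enough for solutions near zero to halve their norm. This yields
$$|Z_t|\le C\big(\varepsilon'e^{-c(\eta^2t-\tau_1)}+\eta^{0.44}\big).$$

These bounds and (12) hold up to and including time $\sigma\wedge\eta^{-\nu}$, and they place $\zeta_t$ inside $\mathcal K$. Hence $\sigma>\eta^{-\nu}$. Letting $\eta\to0$, then $\varepsilon\to0$, then $\varepsilon'\to0$ proves parts (1) and (2). The bound on $J$ holds because $J$ is a smooth function of $v$ with zero gradient at $v=0$.

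For $T$ as in part (3), we have also shown that, with probability tending to one,
$$|v_t|\le\eta^{0.45}\quad\text{and}\quad|z_t|\le\eta^{0.4}\qquad\text{for all }T/2\le t\le T.\tag{13}$$

**Step 4: the margin is a martingale sum.** Set $m_t$ and $n_t$ to zero at times $t$ when a bound in (13) fails. They remain martingale differences, and are unchanged on the event (13). The estimates below hold on that event.

The matrices $A_0=A(0)$ and $A_1=\partial b(0)$ are stable. Equations (8) and (9) become
$$v_{t+1}=(I+\eta A_0)v_t+n_t+O(\eta^{1.85}),\qquad Z_{t+1}=(I+\eta^2A_1)Z_t+m_t+O(\eta^{2.8}).\tag{14}$$
The margin $\mu=h_j(x)-h_k(x)$ is a linear function $a^Tz$. Since $z=Z-\psi_1(0,v)+O(\eta^{0.85})$, there is a fixed vector $a'$ with
$$\mu=a^TZ+a'^Tv+O(\eta^{0.85}),\qquad\partial\mu=a^T\partial\Psi+a'^T\partial v\ \text{ at }\zeta^\circ.$$

Iterate (14) from $\lceil T/2\rceil$ to $T$. The initial terms vanish faster than any power of $\eta$, and the accumulated errors are $O(\eta^{0.8})$. Therefore
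$$\frac{\mu_T}{\sqrt\eta}=\sum_{t=\lceil T/2\rceil}^{T-1}(\alpha_t+\alpha'_t)+O(\eta^{0.3}),$$
where
$$\alpha_t=\eta^{-1/2}a^T(I+\eta^2A_1)^{T-1-t}m_t,\qquad\alpha'_t=\eta^{-1/2}a'^T(I+\eta A_0)^{T-1-t}n_t.$$
These satisfy $|\alpha_t|\le C\eta^{0.95}$ and $|\alpha'_t|\le C\eta^{1/2}e^{-c\eta(T-t)}$. In particular, $\sum_t\mathbb E_t|\alpha_t\alpha'_t|=O(\eta^{0.45})$.

**Step 5: the variance converges and is positive.** Let $\Sigma_0=\partial v\,(\mathbb EXX^T)\,\partial v^T$, evaluated at $\zeta^\circ$. Then $\mathbb E_tn_tn_t^T=\eta^2\Sigma_0+O(\eta^{2.4})$. A Riemann sum gives
$$\sum_t\mathbb E_t(\alpha'_t)^2\to a'^TC_0a',\qquad C_0=\int_0^\infty e^{tA_0}\Sigma_0e^{tA_0^T}dt.$$
The matrix $C_0$ is the unique solution of $A_0C_0+C_0A_0^T=-\Sigma_0$. Since $A_0\,\partial v=\partial v\,\partial V$, Lemma 1 (2) shows that $C_0=\frac12\,\partial v\,\partial v^T$.

Because $\partial\Psi$ vanishes on $\mathcal N$, the vector $\partial v^Ta'$ is the projection of $\nabla\mu$ onto $\mathcal N$. For the labeled input $x'$ in the statement, we have $\nabla h_j(x')\in\mathcal N$ and
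$$\langle\nabla\mu,\nabla h_j(x')\rangle=\kappa(x,x')\ne0.$$
Hence $a'^TC_0a'>0$.

For the other sum, put $Y_t=v_tv_t^T/\eta$ and $\mathcal Q(Y)=\mathbb E[\Gamma(0,\xi)Y\Gamma(0,\xi)^T]$, with $\xi$ drawn at $\zeta^\circ$. By (10),
$$\mathbb E_tm_tm_t^T=\eta^3\big(\mathcal Q(Y_t)+O(\eta^{0.3})\big).$$
By (14),
$$Y_{t+1}-Y_t=\eta\big(A_0Y_t+Y_tA_0^T+\Sigma_0\big)+d_t+O(\eta^{1.3}),$$
where
$$d_t=\eta^{-1}\big(v_tn_t^T+n_tv_t^T+n_tn_t^T-\mathbb E_tn_tn_t^T\big)$$
is a martingale difference of size $O(\eta^{0.45})$.

Sum over a window of $t_0$ steps and divide by $\eta t_0$. Recall that $|Y_t|\le\eta^{-0.1}$. Outside a negligible event, the average $\bar Y$ over every such window satisfies
$$A_0\bar Y+\bar YA_0^T+\Sigma_0=O\big(\eta^{0.4}+\eta^{0.2}\log(1/\eta)+\eta^{0.3}\big).$$
Since $A_0$ is stable, $\bar Y\to C_0$ uniformly over windows.

Within a window, the weight $(I+\eta^2A_1)^{T-1-t}$ varies by $O(\sqrt\eta\,e^{-c\eta^2(T-t)})$. Freezing it on each window changes $\sum_t\mathbb E_t\alpha_t^2$ by $O(\eta^{0.4})$, and so does dropping one incomplete window. Thus, in probability,
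$$\sum_t\mathbb E_t\alpha_t^2\to\int_0^\infty a^Te^{\tau A_1}\mathcal Q(C_0)e^{\tau A_1^T}a\,d\tau\ \ge0.$$

We now apply the martingale central limit theorem [9, Corollary 3.1]. If the increments of a martingale array are bounded by constants tending to zero, and the sum of their conditional variances converges in probability to a constant, then the sum of the increments converges in distribution to a centered Gaussian with that variance. Both conditions hold for $\alpha_t+\alpha'_t$, and the constant is positive. This proves part (3). ∎

### Proof of Proposition 3

Consider the full-batch flow of the reference problem on the real inputs of class $y$. Their logits evolve independently of those at all other inputs. By symmetry the $K-1$ wrong logits coincide. Let $k\ne y$ and $\mu=h_y-h_k$. Then
$$\begin{aligned}3\dot h_y(x)&=\sum_{x'}\kappa(x,x')\big[p(1-r)s_y+p_L(1-s_y)\big](x'),\\3\dot\mu(x)&=\sum_{x'}\kappa(x,x')\big[p(1-r)(s_y-s_k)+p_L(1-s_y+s_k)\big](x').\end{aligned}$$
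The difference $s_y-s_k$ is $\mu$ times a positive continuous function. So $\mu$ solves a linear system with nonnegative coefficients and nonnegative forcing, starting from zero. It is therefore nonnegative and nondecreasing. At positive times it is positive on labeled inputs, and hence, along paths of the graph, on all inputs of the class.

It follows that $s_y-s_k\ge c$ from time $1$ on, and so $\dot\mu\ge c\,\dot h_y\ge0$. Suppose that $h_y(x)$ stayed bounded. Then $\rho(x)\le h_y(x)+\log K$ would be bounded above, and
$$\sum_{i=1}^K\frac{\partial F}{\partial h_i(x)}=-\frac{p(x)(1-r(x))}3$$
would stay away from zero. This contradicts $\int|\nabla F|^2dt<\infty$. Hence $\mu(x)\to\infty$ for every real input.

Choose $T_0$ at which all margins exceed $\gamma+1$. The flow at time $T_0$ depends continuously on $(f,p,q,\pi)$. By Azuma's and Gronwall's inequalities, the iterate at step $\lfloor T_0/\eta\rfloor$ converges to it in probability. ∎

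### Proof of Proposition 4

The step (6) equals
$$-\eta\nabla\ell_\xi+\frac{\lambda\eta^2}2\nabla|\nabla\ell_\xi|^2+O(\eta^3).$$
The law of $\xi$ does not depend on $\theta$, so the new term has mean $\frac{\lambda\eta^2}2\nabla_\theta\mathbb E|\nabla\ell_\xi|^2$. On $M$ we have $\mathbb E|\nabla\ell_\xi|^2=\operatorname{tr}H=R/3+\text{const}$, and $\partial\Psi$ removes normal components. The drift in Step 1 therefore becomes
$$\Big(-\frac1{12}+\frac\lambda6\Big)\operatorname{grad}R=-\frac{1-2\lambda}{12}\operatorname{grad}R.$$
With this $b$ and the corresponding $b_1$, estimates (8)–(12) are unchanged. Choose $\mathcal K$ to contain a neighborhood of the limiting path up to time $\tau$. Step 2 and the Gronwall comparison in Step 3 then give the claim. ∎
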